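\documentclass[twoside,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title[A short proof for stochastic Hamiltonian descent]{A short proof of the
almost sure convergence of stochastic Hamiltonian descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
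Momentum methods with gradient normalization or soft clipping can be written
as stochastic discretizations of a damped Hamiltonian system. Williamson and
Stillfjord used the ODE method to prove that these schemes converge almost
surely to the stationary points of a non-convex objective function, in three
settings that involve $L$-smoothness or $(L_0,L_1)$-smoothness. We give a
short, self-contained proof of their theorem. One supermartingale shows that
the momentum is bounded and that the total energy lost to friction is finite.
Summing the momentum update over a long time window then shows that the
gradient tends to zero. No theory of dynamical systems is used, and the
assumption that the set of critical values is locally finite turns out to be
unnecessary.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
The subject of this paper is the stochastic solution of the minimization problem
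\begin{align*}
\min_{q \in \R^d} F(q)
\end{align*}
for a differentiable, possibly non-convex function $F$. The standard example is
an empirical risk
\begin{align}\label{eq:erm}
F(q) = \frac{1}{N}\sum_{i=1}^N f_i(q),
\end{align}
in which $f_i$ measures how badly a model with parameters $q$ fits the $i$th
data point. Stochastic gradient descent (SGD), which goes back to \citet{RM51},
replaces $\nabla F(q)$ by a cheap random estimate $\nabla f(q,\xi)$. For
\eqref{eq:erm}, this is usually the gradient of
\begin{align}\label{eq:batch}
f(q,\xi) = \frac{1}{|B_\xi|}\sum_{i \in B_\xi} f_i(q),
\end{align}
with $B_\xi$ a random non-empty subset of $\{1,\dots,N\}$. In practice one often
adds momentum \citep{Pol64}, and guards against very large steps by normalizing
or clipping the update.

\subsection{Normalization, momentum and Hamiltonian systems}
These modifications have a common mechanical description. Given a kinetic
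energy $\varphi:\R^d\to\R$ and a friction coefficient $\gamma>0$, a particle
with position $q$, momentum $p$ and Hamiltonian $H(p,q)=F(q)+\varphi(p)$ moves
according to
\begin{align}\label{eq:ode}
\dot p = -\nabla F(q) - \gamma\nabla\varphi(p), \qquad \dot q = \nabla\varphi(p).
\end{align}
\emph{Stochastic Hamiltonian descent} is the discretization
\begin{align}\label{eq:scheme}
\begin{split}
p_{k+1} &= p_k - \alpha_k\nabla f(q_k,\xi_k) - \alpha_k\gamma\nabla\varphi(p_k),\\
q_{k+1} &= q_k + \alpha_k\nabla\varphi(p_{k+1}),
\end{split}
\end{align}
with step sizes $\alpha_k\ge0$. The choice $\varphi(p)=\frac12\norm{p}^2$ is SGD
with momentum, while $\varphi(p)=\sqrt{\norm{p}^2+\epsilon}$ gives normalization
for small $\epsilon>0$ and soft clipping for $\epsilon=1$.

\citet{WS24} proved that, for smooth, convex and coercive $\varphi$, the iterates
$q_k$ approach the set of stationary points of $F$ almost surely. Our purpose is
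to give a much simpler proof of that theorem.

\section{Contributions}
We prove the main theorem of \citet{WS24} in all three of its settings. The
proof differs from theirs in the following ways.
\begin{itemize}
\item All probabilistic information comes from one supermartingale, which
controls the energy, the accumulated noise and the dissipation together. The
only result we quote is the maximal inequality for non-negative
supermartingales.
\item The ODE method is replaced by one elementary lemma on sequences, proved in
a few lines by the Cauchy--Schwarz inequality. This removes the interpolated
processes, the extended Arzel\`a--Ascoli theorem, the well-posedness of
\eqref{eq:ode}, LaSalle's principle, the asymptotic stability of sublevel sets
and the transfer of that stability to the iterates.
\item Fewer hypotheses are used. Nothing is assumed about the critical values of
$F$, and $\nabla F(q_k)\to0$ is obtained even if $F$ is not coercive.
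\end{itemize}

\section{Outline}
Section~\ref{sec:related} reviews earlier work and identifies the ideas that we
borrow. Section~\ref{sec:analysis} contains the assumptions, the statements and
the plan of the proof, and Section~\ref{sec:conclusions} concludes. Complete
proofs are in Appendix~\ref{appendix:analysis}, supported by two elementary
estimates in Appendix~\ref{appendix:auxiliary}.

\section{Related works}\label{sec:related}
We discuss in turn momentum methods, their Hamiltonian interpretation,
techniques for almost sure convergence, and generalized smoothness.

\subsection{Momentum algorithms}
For quadratic kinetic energy, almost sure convergence on non-convex problems was
studied by \citet{GPS18} and \citet{BBHS21}, and with a fixed momentum parameter
by \citet{LY22} and \citet{QMM24}. More recently, \citet{ML26} have treated hard
clipping with bounded gradient noise, and \citet{LT26} the Muon algorithm. These
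results concern specific updates rather than the class \eqref{eq:scheme}.

A common strategy is to prove first that
$\sum_k\alpha_k\norm{\nabla F(q_k)}^2<\infty$. \citet{GPS18} obtain an estimate
of this kind by adding a multiple of $\ip{\nabla F(q)}{p}$ to the energy. Along
\eqref{eq:ode}, such a correction produces the term
$\ip{\nabla^2F(q)\nabla\varphi(p)}{p}$, which need not be controlled by
$\norm{\nabla\varphi(p)}^2$ when $\varphi$ is merely convex. Our proof needs no
summability of the gradients.

\subsection{Hamiltonian dynamics}
Non-quadratic kinetic energies were used for deterministic optimization by
\citet{MPTOD18} and \citet{FSRV20}. The work closest to ours is \citet{WS24},
which contains the only earlier proof of the theorem that we know of. From it we
take the use of $H$ as a Lyapunov function, and the observation that convexity
of $\varphi$, applied at $p_{k+1}$, cancels the first-order term involving
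$\nabla F$. The energy estimate there discards the negative contribution of the
friction. Keeping this contribution is what shortens the proof.

For the heavy ball equation in continuous time, deducing $\nabla F(q(t))\to0$
from finite dissipation is classical; see \citet{AGR00}.

\subsection{Almost sure convergence}
The proof in \citet{WS24} follows the ODE method of \citet{KY03}. One could
abbreviate it by quoting the limit set theory of \citet{Ben99}, but the work is
then done inside that theory, whose Lyapunov criterion also places a condition
on the critical values.

The ingredients of our argument have well-known ancestors. Adding the accumulated
dissipation to a Lyapunov function and dividing by a convergent product is the
device behind the theorem of \citet{RS71}. Lemma~\ref{lemma:window} is a discrete
form of the principle, associated with Hadamard, Hardy, Landau and Littlewood,
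that control of a function and of its second derivative gives control of its
first derivative; see \citet{RW79}, and \citet{FW16} for the related lemma of
Barb\u{a}lat. Slow variation of the gradients is used for SGD by \citet{BT00} and
\citet{Ora20}. Windows on which $\sum\alpha_k$ is roughly constant are standard
in stochastic approximation, and \citet{QMM24} use short ones to obtain descent
for momentum methods. We use long ones, and rely on boundedness of the momentum
instead of descent.

\subsection{$(L_0,L_1)$-smoothness}
This condition was proposed by \citet{ZHSJ20} to explain the benefits of
clipping. The form used here, and the estimates in Lemma~\ref{lemma:smooth}, are
essentially those of \citet{ZJFW20}. The second moment bound for empirical risk
minimization in Lemma~\ref{lemma:noise} is due to \citet{WS24}. We prove both
lemmas in full.

\section{Analysis}\label{sec:analysis}
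Section~\ref{sec:overview} explains the idea, Section~\ref{sec:setting} fixes the
hypotheses, and Section~\ref{sec:outline} states the results.

\subsection{Brief overview}\label{sec:overview}
The idea is easiest to see for \eqref{eq:ode}, where
$\frac{\mathrm d}{\mathrm dt}H=-\gamma\norm{\dot q}^2$.
\begin{enumerate}[label=\roman*)]
\item Since $H$ decreases and is bounded below, $p$ is bounded and
$\int_0^\infty\norm{\dot q}^2\,\mathrm dt<\infty$.
\item For fixed $T$, the distance travelled during $[t,t+T]$ therefore tends to
zero as $t\to\infty$. The force is nearly constant on this interval, so
\begin{align*}
p(t)-p(t+T) = T\,\nabla F(q(t)) + o(1).
\end{align*}
The left-hand side has a bound that does not depend on $T$. As $T$ is arbitrary,
$\nabla F(q(t))\to0$.
\end{enumerate}
Theorem~\ref{thm:bounded} and Lemma~\ref{lemma:window} carry out these two steps
directly for \eqref{eq:scheme}.

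\subsection{Setting}\label{sec:setting}
The initial values $p_0,q_0$ are deterministic, $\xi_0,\xi_1,\dots$ are
independent copies of a random variable $\xi$, and $\nabla f$ is measurable. We
write $\E_k$ for the expectation given $\xi_0,\dots,\xi_{k-1}$; below it amounts
to integration over $\xi_k$ alone. The norm is Euclidean, and
$\Lambda=\{q:\nabla F(q)=0\}$. The notation $a\lesssim b$ means $a\le Cb$ for a
deterministic constant $C$ that depends neither on the index $k$ nor on the
point $x$.

A function $h$ is \emph{coercive} if $h(x)\to\infty$ as $\norm{x}\to\infty$. It is
\emph{$(L_0,L_1)$-smooth}, where $L_0>0$ and $L_1\ge0$, if it is differentiable and
\begin{align}\label{eq:L0L1}
\norm{\nabla h(y)-\nabla h(x)}\le\bigl(L_0+L_1\norm{\nabla h(x)}\bigr)\norm{y-x}
\quad\text{if } L_1\norm{y-x}\le1.
\end{align}
In particular, $\nabla h$ is then continuous. By \emph{$L$-smooth} we mean
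$(L,0)$-smooth.

\subsubsection{Basic assumptions}
Two assumptions are common to all settings.

\begin{assumption}\label{ass:basic}
The function $F$ is differentiable and bounded below by some $F_*\in\R$, and
$\E[\nabla f(x,\xi)]=\nabla F(x)$ for every $x$.
\end{assumption}

\begin{assumption}\label{ass:kinetic}
The function $\varphi$ is $\lambda$-smooth, convex and coercive. Its minimum value
is denoted by $\varphi_*$.
\end{assumption}

\subsubsection{Setting 1}
Here the variance may grow with $F$ and $\nabla F$.

\begin{assumption}\label{ass:one}
The function $F$ is $L$-smooth, and there are $\kappa,\tau,\sigma\ge0$ such that
for all $x$,
\begin{align*}
\E\norm{\nabla f(x,\xi)-\nabla F(x)}^2
\le \kappa\bigl(F(x)-F_*\bigr)+\tau\norm{\nabla F(x)}^2+\sigma^2.
\end{align*}
\end{assumption}
In this setting we put $(L_0,L_1)=(L,0)$.

\subsubsection{Setting 2}
Here $F$ is less regular, but the velocity is bounded.

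\begin{assumption}\label{ass:two}
The function $F$ is $(L_0,L_1)$-smooth, and there are $\Delta,\sigma\ge0$ such that
for all $x$,
\begin{align*}
\norm{\nabla\varphi(x)}\le\Delta, \qquad
\E\norm{\nabla f(x,\xi)-\nabla F(x)}^2\le\sigma^2.
\end{align*}
\end{assumption}

\subsubsection{Setting 3}
For empirical risks, only the first moment of the noise has to be bounded
uniformly.

\begin{assumption}\label{ass:three}
The functions $F$ and $f$ are given by \eqref{eq:erm} and \eqref{eq:batch}, with
every $f_i$ bounded below. Both $F$ and every $f(\cdot,\xi)$ are
$(L_0,L_1)$-smooth, and there are $\Delta,\sigma\ge0$ such that for all $x$,
\begin{align*}
\norm{\nabla\varphi(x)}\le\Delta, \qquad
\E\norm{\nabla f(x,\xi)-\nabla F(x)}\le\sigma.
\end{align*}
\end{assumption}

\subsubsection{Book-keeping assumptions}
The step sizes obey the Robbins--Monro conditions. They need not be monotone.

\begin{assumption}\label{ass:steps}
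The numbers $\alpha_k\ge0$ satisfy $\sum_k\alpha_k=\infty$ and
$\sum_k\alpha_k^2<\infty$.
\end{assumption}

The last assumption is used only for convergence to a single point.

\begin{assumption}\label{ass:isolated}
Every point of $\Lambda$ is isolated in $\Lambda$.
\end{assumption}

\subsection{Outline of proof}\label{sec:outline}
Our goal is the following theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:basic}, \ref{ass:kinetic} and~\ref{ass:steps}
hold, together with one of Assumptions~\ref{ass:one}, \ref{ass:two}
and~\ref{ass:three}. Then the iterates \eqref{eq:scheme} have the following
properties almost surely.
\begin{enumerate}[label=\roman*)]
\item $\nabla F(q_k)\to0$.
\item If $F$ is coercive, then $\operatorname{dist}(q_k,\Lambda)\to0$.
\item If $F$ is coercive and Assumption~\ref{ass:isolated} holds, then $q_k$
converges to a single (random) point of $\Lambda$.
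\end{enumerate}
\end{theorem}

\begin{remark}
The main theorem of \citet[Section~5.3]{WS24} consists of ii) and iii), under
the further hypotheses that $p_0=0$, $\alpha_0=0$, and that $F(\Lambda)$ has
finitely many points in each compact interval. The last of these is a real
restriction. For example, $F(x)=\int_0^x s^3\sin^2(1/s)\,\mathrm ds$ is coercive
and $5$-smooth on $\R$, and its critical values $F(1/(\pi n))$, $n\ge1$, are
distinct and tend to $0$.
\end{remark}

We also recover the convergence in expectation that \citet{WS24} state for
$\theta=1$ in Setting~1 and $\theta=\frac12$ in Settings~2 and~3.

\begin{corollary}[Convergence in expectation]\label{cor:mean}
Under the assumptions of Theorem~\ref{thm:main},
$\E\norm{\nabla F(q_k)}^\theta\to0$ for $0<\theta<2$ in Setting~1, and for
$0<\theta<1$ in Settings~2 and~3.
\end{corollary}

To describe the proof, denote the gradient, the velocity and the noise by
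\begin{align*}
g_k=\nabla F(q_k),\qquad v_k=\nabla\varphi(p_k),\qquad
e_k=\nabla f(q_k,\xi_k)-g_k,
\end{align*}
so that \eqref{eq:scheme} becomes
\begin{align}\label{eq:short}
p_{k+1}=p_k-\alpha_k(g_k+e_k+\gamma v_k),\qquad q_{k+1}=q_k+\alpha_kv_{k+1}.
\end{align}
The energy, the accumulated noise and the accumulated dissipation are
\begin{gather*}
V_k=1+\bigl(F(q_k)-F_*\bigr)+\bigl(\varphi(p_k)-\varphi_*\bigr),\\
M_k=\sum_{i<k}\alpha_ie_i,\qquad
D_k=\frac\gamma2\sum_{i<k}\alpha_i\bigl(\norm{v_i}^2+\norm{v_{i+1}}^2\bigr).
\end{gather*}
The symmetric form of $D_k$ will complete a square with the friction term, and it
controls both of the velocities that occur in \eqref{eq:short}. The first step
bounds all three quantities at once.

\begin{theorem}[Boundedness]\label{thm:bounded}
Under the assumptions of Theorem~\ref{thm:main}, the sequence
$W_k=V_k+\norm{M_k}^2+D_k$ satisfies $\sup_kW_k<\infty$ almost surely, and
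$\sup_k\E[W_k]<\infty$.
\end{theorem}

The second step is deterministic.

\begin{lemma}[Long windows]\label{lemma:window}
Let $\alpha_k\ge0$ be bounded with $\sum_k\alpha_k=\infty$, and let $b_k\ge0$
satisfy $\sum_k\alpha_kb_k^2<\infty$. Let $\{y_k\}$ and $\{g_k\}$ be any sequences
in $\R^d$ such that $\{y_k\}$ is bounded and, for all large $k$,
\begin{align}\label{eq:window}
\norm{y_{k+1}-y_k+\alpha_kg_k}\le\alpha_kb_k,\qquad
\norm{g_{k+1}-g_k}\le\alpha_kb_k.
\end{align}
Then $g_k\to0$.
\end{lemma}

Theorem~\ref{thm:main} follows on applying the lemma to $y_k=p_k+M_k$, in whose
increments the noise cancels.

\section{Conclusions}\label{sec:conclusions}
Stochastic Hamiltonian descent converges for a simple reason. Friction can remove
only a finite amount of energy, so the position eventually moves very slowly, and
a gradient that did not vanish would then build up unbounded momentum. The
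argument asks only that $p_k$ be bounded, not that it converge, and this is why
$\varphi$ need not be strictly convex. It never compares the values of $F$ at
different stationary points, and this is why no condition on the critical values
appears.

\appendix

\section{Analysis}\label{appendix:analysis}
Put $\ell_k=L_0+L_1\norm{g_k}$, and note that $V_k\ge1$ and $\alpha_k\lesssim1$.
Unbiasedness gives $\E_k[e_k]=0$. Lemma~\ref{lemma:smooth}, applied to $F-F_*$ and
to $\varphi-\varphi_*$, and Lemma~\ref{lemma:noise} give
\begin{align}\label{eq:growth}
\norm{g_k}+\ell_k+\norm{v_k}^2+\E_k\norm{e_k}^2\lesssim V_k,
\qquad\text{and in Setting 1}\quad \norm{g_k}^2\lesssim V_k.
\end{align}
In Setting~1 let $k_0=0$. In Settings~2 and~3 choose $k_0$ so that
$\alpha_kL_1\Delta\le1$ for $k\ge k_0$. In every case $k_0$ is deterministic and
\begin{align}\label{eq:smallstep}
L_1\norm{q_{k+1}-q_k}\le1\qquad\text{for }k\ge k_0.
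\end{align}

\subsection{The sequence $\{W_k\}_{k\ge0}$ is bounded almost surely}
We use the maximal inequality of \citet{Vil39}: a non-negative supermartingale
$\{S_k\}_{k\ge k_0}$ satisfies $\Prob(\sup_kS_k>a)\le\E[S_{k_0}]/a$ for all $a>0$.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $k\ge k_0$ and $u_k=g_k+e_k+\gamma v_k$. By \eqref{eq:smallstep} we may apply
the descent inequality \eqref{eq:descent} to $F-F_*$. Together with the convexity
of $\varphi$ and the definitions of $M_k$ and $D_k$, this gives
\begin{align*}
F(q_{k+1})-F(q_k)&\le\alpha_k\ip{v_{k+1}}{g_k}
  +\tfrac12\alpha_k^2\ell_k\norm{v_{k+1}}^2,\\
\varphi(p_{k+1})-\varphi(p_k)&\le-\alpha_k\ip{v_{k+1}}{g_k+e_k+\gamma v_k},\\
\norm{M_{k+1}}^2-\norm{M_k}^2&=2\alpha_k\ip{M_k}{e_k}+\alpha_k^2\norm{e_k}^2,\\
D_{k+1}-D_k&=\tfrac12\gamma\alpha_k\bigl(\norm{v_k}^2+\norm{v_{k+1}}^2\bigr).
\end{align*}
Adding the four lines, we get $W_{k+1}-W_k\le I_1+I_2$, where
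\begin{align*}
I_1&=\alpha_k\ip{2M_k-v_{k+1}}{e_k}+\alpha_k^2\norm{e_k}^2,\\
I_2&=\tfrac12\gamma\alpha_k\norm{v_{k+1}-v_k}^2
   +\tfrac12\alpha_k^2\ell_k\norm{v_{k+1}}^2.
\end{align*}

The vector $\bar v=\nabla\varphi(p_k-\alpha_kg_k-\alpha_k\gamma v_k)$ satisfies
$\norm{\bar v-v_{k+1}}\le\lambda\alpha_k\norm{e_k}$. Like $M_k$, it is determined by
$\xi_0,\dots,\xi_{k-1}$, so $\E_k\ip{2M_k-\bar v}{e_k}=0$. Hence
\begin{align*}
\E_k[I_1]=\alpha_k\E_k\ip{\bar v-v_{k+1}}{e_k}+\alpha_k^2\E_k\norm{e_k}^2
\le(\lambda+1)\alpha_k^2\E_k\norm{e_k}^2\lesssim\alpha_k^2V_k.
\end{align*}
For $I_2$ we use $\norm{v_{k+1}-v_k}\le\lambda\alpha_k\norm{u_k}$. In Setting~1 we
have $\ell_k=L$ and $\norm{v_{k+1}}\le\norm{v_k}+\lambda\alpha_k\norm{u_k}$. In
Settings~2 and~3 we have $\norm{v_{k+1}}\le\Delta$ and
$\norm{v_{k+1}-v_k}^2\le2\Delta\lambda\alpha_k\norm{u_k}$. Thus
\begin{align*}
I_2\lesssim
\begin{cases}
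\alpha_k^2\bigl(\norm{u_k}^2+\norm{v_k}^2\bigr)&\text{in Setting 1},\\
\alpha_k^2\bigl(\norm{u_k}+\ell_k\bigr)&\text{in Settings 2 and 3},
\end{cases}
\end{align*}
and in both cases \eqref{eq:growth} yields $\E_k[I_2]\lesssim\alpha_k^2V_k$. Since
$V_k\le W_k$, there is a constant $C$ with
\begin{align}\label{eq:super}
\E_k[W_{k+1}]\le(1+C\alpha_k^2)W_k\qquad\text{for }k\ge k_0.
\end{align}

The variables $W_0,\dots,W_{k_0}$ are integrable. This is trivial in Setting~1. In
the other settings $\norm{q_k-q_0}\le\Delta\sum_{i<k}\alpha_i$, so each $g_k$ is a
bounded random variable and each $e_k$ is square integrable by
Lemma~\ref{lemma:noise}. Then $M_k$ and $p_k$ are square integrable, while
$\varphi(p_k)\le\varphi(0)+\Delta\norm{p_k}$ and
$D_k\le\gamma\Delta^2\sum_{i<k}\alpha_i$.

By \eqref{eq:super}, $S_k=W_k/\prod_{i=k_0}^{k-1}(1+C\alpha_i^2)$, $k\ge k_0$, is
therefore a non-negative supermartingale. Its expectations are bounded, and by the
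maximal inequality it is bounded almost surely. The same holds for $W_k$, because
the products do not exceed $\exp(C\sum_i\alpha_i^2)<\infty$.
\end{proof}

\subsection{Summation over long windows}

\begin{proof}[Proof of Lemma~\ref{lemma:window}]
Let $Y=\sup_k\norm{y_k}$ and $A=\sup_k\alpha_k$, and fix $T>0$. For each $n$, let
$m>n$ be the first index for which $t_n=\sum_{k=n}^{m-1}\alpha_k$ is at least $T$.
Then $t_n\le T+A$, and by the Cauchy--Schwarz inequality
\begin{align*}
s_n:=\sum_{k=n}^{m-1}\alpha_kb_k
\le\Bigl((T+A)\sum_{k\ge n}\alpha_kb_k^2\Bigr)^{1/2}\to0
\qquad\text{as }n\to\infty.
\end{align*}
For large $n$, summing the two inequalities in \eqref{eq:window} gives
\begin{align*}
\Bigl\lVert\sum_{k=n}^{m-1}\alpha_kg_k\Bigr\rVert\le2Y+s_n,\qquad
\max_{n\le k<m}\norm{g_k-g_n}\le s_n.
\end{align*}
Hence $t_n\norm{g_n}\le2Y+s_n+t_ns_n$. Dividing by $t_n\ge T$, we obtain
$\limsup_n\norm{g_n}\le2Y/T$. Now let $T\to\infty$.
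\end{proof}

\subsection{Convergence to a stationary point}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:bounded}, it suffices to consider an outcome for which
$\sup_kW_k<\infty$.

i) Since $\varphi$ is coercive, $y_k=p_k+M_k$ is bounded. For $k\ge k_0$, it follows
from \eqref{eq:short}, \eqref{eq:L0L1} and \eqref{eq:smallstep} that
\begin{align*}
y_{k+1}-y_k+\alpha_kg_k=-\alpha_k\gamma v_k,\qquad
\norm{g_{k+1}-g_k}\le\alpha_k\ell_k\norm{v_{k+1}}.
\end{align*}
So \eqref{eq:window} holds with $b_k=\gamma\norm{v_k}+\ell_k\norm{v_{k+1}}$. Both
$\ell_k\lesssim V_k$ and $D_k$ are bounded, whence $\sum_k\alpha_kb_k^2<\infty$.
Lemma~\ref{lemma:window} gives $\nabla F(q_k)\to0$.

ii) If $F$ is coercive, then $\{q_k\}$ is bounded, so its distance to the set $K$
of its limit points tends to zero. By i) and the continuity of $\nabla F$, we have
$K\subset\Lambda$.

iii) Under Assumption~\ref{ass:isolated}, the compact set $K$ is finite. Choose
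$r>0$ such that distinct points of $K$ are more than $3r$ apart. Since $D_k$ is
bounded, $\norm{q_{k+1}-q_k}^2=\alpha_k\cdot\alpha_k\norm{v_{k+1}}^2\to0$. For all
large $k$, then, $q_k$ lies within $r$ of a point of $K$ and
$\norm{q_{k+1}-q_k}<r$. That point cannot change from one step to the next, so it
is the only limit point of $\{q_k\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $\rho=2$ in Setting~1 and $\rho=1$ otherwise. By \eqref{eq:growth} and
Theorem~\ref{thm:bounded}, $\sup_k\E\norm{g_k}^\rho<\infty$. For $0<\theta<\rho$,
the variables $\norm{g_k}^\theta$ are thus uniformly integrable, and they tend to
zero almost surely.
\end{proof}

\section{Auxiliary results}\label{appendix:auxiliary}
The following two estimates are known (see Section~\ref{sec:related}). They do not
involve the iterates.

\begin{lemma}\label{lemma:smooth}
Let $h\ge0$ be $(L_0,L_1)$-smooth, let $x\in\R^d$, and put
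$\ell=L_0+L_1\norm{\nabla h(x)}$. Then
\begin{align}\label{eq:descent}
h(y)\le h(x)+\ip{\nabla h(x)}{y-x}+\tfrac12\ell\norm{y-x}^2
\qquad\text{if }L_1\norm{y-x}\le1,
\end{align}
and
\begin{align}\label{eq:gradbound}
\norm{\nabla h(x)}^2\le2\ell\,h(x),\qquad
\norm{\nabla h(x)}\le1+2(L_0+L_1)h(x).
\end{align}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:L0L1} along the segment from $x$ to $y$ gives
\eqref{eq:descent}. The point $y=x-\nabla h(x)/\ell$ is admissible there, and yields
$0\le h(x)-\norm{\nabla h(x)}^2/(2\ell)$. This is the first bound in
\eqref{eq:gradbound}. The second follows from it, since
$\ell\le(L_0+L_1)\norm{\nabla h(x)}$ whenever $\norm{\nabla h(x)}\ge1$.
\end{proof}

\begin{lemma}\label{lemma:noise}
Let $U(x)=1+F(x)-F_*$. Under Assumption~\ref{ass:basic} and any one of
Assumptions~\ref{ass:one}, \ref{ass:two} and~\ref{ass:three},
\begin{align*}
\E\norm{\nabla f(x,\xi)-\nabla F(x)}^2\lesssim U(x).
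\end{align*}
\end{lemma}

\begin{proof}
In Setting~1 this follows from $\norm{\nabla F}^2\le2L(F-F_*)$, which is a case of
\eqref{eq:gradbound}. In Setting~2 it is immediate. In Setting~3, the function
$h=|B_\xi|^{-1}\sum_{i\in B_\xi}(f_i-\inf f_i)$ differs from $f(\cdot,\xi)$ by a
constant, and
\begin{align*}
0\le h\le\sum_{i=1}^N(f_i-\inf f_i)=NF-\sum_{i=1}^N\inf f_i\lesssim U.
\end{align*}
Applying \eqref{eq:gradbound} to $h$ and to $F-F_*$, we see that
$e=\nabla f(x,\xi)-\nabla F(x)$ satisfies $\norm{e}\lesssim U(x)$ for every $\xi$.
Therefore $\E\norm{e}^2\lesssim U(x)\,\E\norm{e}\le\sigma U(x)$.
\end{proof}

\end{document}
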